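# COMMUNITY INFERENCE FROM SMOOTH GRAPH SIGNALS: THE PRICE OF HIDDEN NODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Communities can be inferred from graph signals recorded on a subset of nodes, but the known guarantees do not give an approximation ratio for the underlying cut problem. We determine this ratio for smooth (Gaussian free field) signals on an arbitrary connected weighted graph with $N$ nodes and a fixed number of communities of size $\Omega(N)$. Each node is observed independently with probability $\rho\le 1/2$, and $n=\rho N\to\infty$. Let $\kappa=\log n/\log\frac1{1-\rho}$, which is of order $(N/n)\log n$. (i) Given enough signals and unrestricted computation, a blind method partitions the observed nodes in a way that extends to the whole graph with at most $(1+o(1))\kappa$ times the cut weight of the true communities. Its output also has an extension whose RatioCut is within a factor $\mathcal O((N/n)\log N)$ of optimal. (ii) No method improves on $\kappa$ for the cut weight, or on the order $\kappa$ for RatioCut, even with the exact covariance and a low-pass ratio tending to zero. The first factor is therefore sharp, including its constant. The second is sharp in order when $n\ge N^{\Omega(1)}$. The upper bounds rest on an extension of Foster's theorem.

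***Index Terms*—** community inference, hidden nodes, Kron reduction, approximation ratio, Foster's theorem

## 1. INTRODUCTION

The edges of a network are often harder to measure than the activity on its nodes. Blind community inference uses this activity to partition the network without learning its edges [3, 4]. Wai, Eldar, Ozdaglar and Scaglione [1] considered the case where most nodes are hidden. They define the communities as the minimizer of RatioCut, and ask for the partition that the observed nodes inherit from it.

The guarantee in [1] concerns a surrogate for this goal. It bounds a $K$-means cost on Laplacian eigenvectors, up to an additive term that is small for strongly low-pass signals. The journal version [2] analyzes the spectral methods further under uniform sampling. Such bounds give no approximation ratio for RatioCut. Even when the whole graph is known, spectral clustering can miss a balanced optimum by a factor of order $N$ [6], [5, Sec. 5.4]. It has thus been unclear how much is lost through the method and how much through the hidden nodes. We know of no earlier worst-case ratio, upper or lower, for the problem with hidden nodes.

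For smooth signals [7], the observed covariance determines the *Kron reduction* of the graph [8]. This reduction preserves effective resistances, but for a badly placed set of observed nodes it shrinks a cut by a factor of order $N$. Vertex cut sparsifiers [9] preserve cuts well for any set of nodes, but they are built from the full graph. Schild [11] relates cuts in Kron reductions onto optimally chosen sets to the spectral gap. The closest idea to ours is due to Durfee, Gao, Goranci and Peng [10]. They use random terminals to shorten the walks that represent a Kron reduction, in order to maintain resistances dynamically.

This paper makes two contributions, both for smooth signals and randomly observed nodes. First, we prove that the Kron reduction of *any* connected graph preserves all cuts of the observed nodes up to a factor $(1+o(1))\kappa$. This yields a blind method that needs no spectral gap. For a constant fraction of observed nodes and communities of linear size, its RatioCut ratio is $\mathcal O(\log N)$. Second, we construct graphs with nearly equal communities and low-pass ratio $\eta\to0$ on which every method loses the factor $(1-o(1))\kappa$ in cut weight, and a factor of order $\kappa$ in RatioCut. The side information of the semi-blind task in [1] does not remove this loss. Proofs are in the Appendix.

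**Notations.** Logarithms are natural. We write $\boldsymbol X^+$ for the pseudoinverse, $\|\boldsymbol X\|$ for the spectral norm, $\mathbf 1_S$ for the indicator vector of $S$, and $(x)_+=\max\{x,0\}$. Limits are taken as $n\to\infty$, uniformly in the graph, in $N$ and in $\rho\le1/2$.

## 2. SYSTEM MODEL

Let $G$ be a connected undirected graph on a set $V$ of $N$ nodes, with weights $A_{uv}\ge0$, no loops, and degrees $d_u=\sum_vA_{uv}$. Its Laplacian $\boldsymbol L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and eigenvector matrix $\boldsymbol V$. For a partition $\mathcal C=(\mathcal C_1,\dots,\mathcal C_K)$ of $V$ into nonempty parts, set

$$\mathsf{Cut}(\mathcal C)=\frac12\sum_k\mathbf 1_{\mathcal C_k}^\top\boldsymbol L\mathbf 1_{\mathcal C_k},\qquad \mathsf{RatioCut}(\mathcal C)=\sum_k\frac{\mathbf 1_{\mathcal C_k}^\top\boldsymbol L\mathbf 1_{\mathcal C_k}}{|\mathcal C_k|}. \tag{1}$$

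Fix $K\ge2$. As in [1], the communities $\mathcal C^\star$ minimize RatioCut, with value $\delta^\star$, and have comparable sizes. We assume $|\mathcal C_k^\star|\ge\alpha N$ for a known constant $\alpha>0$.

The signals are $\boldsymbol y^\ell=\boldsymbol{\mathcal H}_G\boldsymbol x^\ell+\boldsymbol w^\ell$, $\ell=1,\dots,m$. Here $\boldsymbol x^\ell\sim\mathcal N(\mathbf 0,\boldsymbol I)$ and $\boldsymbol w^\ell\sim\mathcal N(\mathbf 0,\sigma^2\boldsymbol I)$ are independent, $\sigma$ is known, and

$$\boldsymbol{\mathcal H}_G=\boldsymbol V\mathrm{Diag}(\boldsymbol h)\boldsymbol V^\top,\qquad h_i=\lambda_i^{-1/2}\ \ (i\ge2),\qquad h_1\ge h_2 . \tag{2}$$

Up to the constant mode, this is the smooth signal model of [7]. It is a special case of the model in [1], with low-pass ratio $\eta=\sqrt{\lambda_K/\lambda_{K+1}}$. The signal covariance is

$$\boldsymbol C=\boldsymbol L^++(h_1^2/N)\mathbf 1\mathbf 1^\top+\sigma^2\boldsymbol I. \tag{3}$$

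Each node belongs to $V_{\sf obs}$ independently with probability $\rho$, and otherwise to $V_{\sf hid}$. Subscripts $\sf o,h$ denote the corresponding matrix blocks. Put

$$n=\rho N,\qquad \theta=\log\frac1{1-\rho},\qquad \kappa=\frac{\log n}{\theta}. \tag{4}$$

A partition $\mathcal S$ of $V_{\sf obs}$ is *inherited* from $\mathcal C$ if $\mathcal S_k=\mathcal C_k\cap V_{\sf obs}$ for all $k$. The two tasks of [1] are as follows.

**T1** *(blind).* From the signals on $V_{\sf obs}$, find the partition inherited from $\mathcal C^\star$.

**T2** *(semi-blind).* Given also $\boldsymbol A_{\sf h,o}$, find $\mathcal C^\star$.

A blind method does not label the hidden nodes. We therefore judge its output by the best partition of $V$ from which that output is inherited. An exact solution of T1 has RatioCut ratio one in this sense.

## 3. BLIND COMMUNITY INFERENCE BY KRON REDUCTION

The Kron reduction of $\boldsymbol L$ is $\boldsymbol L_{\sf kr}=\boldsymbol L_{\sf o,o}-\boldsymbol L_{\sf o,h}\boldsymbol L_{\sf h,h}^{-1}\boldsymbol L_{\sf h,o}$. Let $R_{uv}=(\boldsymbol e_u-\boldsymbol e_v)^\top\boldsymbol L^+(\boldsymbol e_u-\boldsymbol e_v)$ be the effective resistance, and let $\boldsymbol\Pi$ project $\mathbb R^{V_{\sf obs}}$ onto $\mathbf 1^\perp$. We use four standard facts [8, 12, 16].

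- **F1.** $\boldsymbol L_{\sf kr}$ is the Laplacian of a connected graph on $V_{\sf obs}$. We denote its weights by $A^{\sf kr}_{st}$ and its cut weight by $\mathsf{Cut}_{\sf kr}$.
- **F2.** $\boldsymbol x^\top\boldsymbol L_{\sf kr}\boldsymbol x$ is the minimum of $\boldsymbol f^\top\boldsymbol L\boldsymbol f$ over extensions $\boldsymbol f$ of $\boldsymbol x$. In the minimizer, $f(u)$ is the expected value of $\boldsymbol x$ at the node where a random walk from $u$ first meets $V_{\sf obs}$.
- **F3.** $\boldsymbol\Pi(\boldsymbol L^+)_{\sf o,o}\boldsymbol\Pi=\boldsymbol L_{\sf kr}^+$. In particular, the reduction preserves resistances.
- **F4.** $R$ is a metric, and $\sum_{\{u,v\}}A_{uv}R_{uv}=N-1$ (Foster's theorem).

By (3) and F3, the observed covariance determines $\boldsymbol L_{\sf kr}$. We first ask what $\boldsymbol L_{\sf kr}$ says about the cuts of $G$.

### 3.1. Cuts of the Kron Reduction

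On a path, a run of $j$ hidden nodes is replaced by one edge of weight $1/(j+1)$. The longest run has length about $\kappa$, so some cuts shrink by that factor. We show that no graph is worse than the path.

An *excursion* from $s$ to $t\neq s$ is a walk $\gamma=(s,u_1,\dots,u_k,t)$, $k\ge0$, with all $u_i\notin\{s,t\}$. Let $I(\gamma)$ be the *set* of its inner nodes. Let $\mathbb P_{st}$ be the law of the random walk from $s$, stopped at $t$ and conditioned to reach $t$ before returning to $s$.

**Proposition 1.** *For every connected weighted graph on $N$ nodes and every $0\le j\le N-2$,*

$$\sum_{\{s,t\}\subset V}\mathbb P_{st}\big(|I(\gamma)|=j\big)=N-1-j. \tag{5}$$

The case $j=0$ is Foster's theorem. Its known extensions [13] sum over walks with a given number of steps. We have not seen (5), which counts distinct nodes, stated before. It says that the sizes of excursions, pooled over all pairs, have the same distribution on every graph. This leads to the following bound.

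**Proposition 2.** *Let $G$ be connected, $\rho,\beta\in(0,1)$ and $n\ge1$. Put $D=\lceil\theta^{-1}\log(n/\beta)\rceil+1/\rho$. With probability at least $1-\beta$, every partition $\mathcal S$ of $V_{\sf obs}$, into any number of parts, satisfies*

$$\mathsf{Cut}_{\sf kr}(\mathcal S)\ \le\ \min_{\mathcal C:\ \mathcal S\text{ is inherited from }\mathcal C}\mathsf{Cut}(\mathcal C)\ \le\ D\cdot\mathsf{Cut}_{\sf kr}(\mathcal S). \tag{6}$$

For $\rho\le1/2$ and $\beta=1/\log n$, we have $D=(1+o(1))\kappa$. The bound does not depend on the weights, the degrees or the number of parts. Its proof labels the hidden nodes using a random spanning forest rooted at $V_{\sf obs}$. This labeling appears in seeded segmentation [15], and the boundary of a two-tree forest is studied in [14].

### 3.2. Blind Community Inference [cf. T1]

Let $\widehat{\boldsymbol C}_{\sf o,o}$ be the sample covariance of the observed signals. The method computes

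$$\widehat{\boldsymbol L}=\big(\boldsymbol\Pi\widehat{\boldsymbol C}_{\sf o,o}\boldsymbol\Pi-\sigma^2\boldsymbol\Pi\big)^+,\qquad \widehat{\mathcal S}\in\arg\min_{\mathcal S:\ |\mathcal S_k|\ge\alpha n/2\ \forall k}\ \sum_{k=1}^K\mathbf 1_{\mathcal S_k}^\top\widehat{\boldsymbol L}\mathbf 1_{\mathcal S_k}. \tag{7}$$

**Proposition 3.** *Fix $\epsilon\in(0,1]$. There is a constant $C=C(\alpha,\epsilon)$ with the following property. In the model of Section 2, suppose that $\rho\le1/2$ and $m\ge Cn(1+\sigma^2\|\boldsymbol L\|)^2$. Then, with probability $1-o(1)$:*

*(i) $\widehat{\mathcal S}$ is inherited from a partition $\mathcal C$ with $\mathsf{Cut}(\mathcal C)\le(1+\epsilon)\kappa\,\mathsf{Cut}(\mathcal C^\star)$.*

*(ii) $\widehat{\mathcal S}$ is inherited from a partition $\mathcal C'$ whose parts all have at least $\alpha^2N/256$ nodes, and which satisfies*

$$\mathsf{Cut}(\mathcal C')\le\Big((1+\epsilon)\kappa+\frac C\rho\log\frac1\rho\Big)\mathsf{Cut}(\mathcal C^\star),\qquad \mathsf{RatioCut}(\mathcal C')\le C\,\frac Nn\log N\cdot\delta^\star. \tag{8}$$

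Part (ii) needs a separate argument. Since $\widehat{\mathcal S}$ is chosen after the nodes are sampled, its cheapest extension could have a part of size only $\mathcal O(n)$. This would cost another factor $N/n$ in RatioCut. When $n=N^{1-o(1)}$, the extra term in (8) is $o(\kappa)$, so a single balanced extension attains the leading constant.

### 3.3. Sample and Computation Complexity

Without noise, the method uses $\mathcal O(n)$ signals, however small the spectral gap is. This is more than the $\mathcal O(K)$ signals suggested in [1]. Moreover, (7) is a balanced partition problem on the observed nodes, and we do not claim to solve it in polynomial time. Proposition 3 thus describes what the data can support. The lower bound below allows unlimited samples and computation.

## 4. A MATCHING LOWER BOUND

The hard instances hide one light edge among long runs of hidden nodes that have the same resistance. Resistances alone are not enough, because the covariance (3) also reveals where the hidden nodes lie on average. The construction matches this information too.

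**Construction.** Let $T$ be the largest odd integer not exceeding $(\log n-5\log\log n)/\theta$, so that $T=(1-o(1))\kappa$. Put

$$b=\lfloor n/\log^4n\rfloor,\qquad M=\lceil\rho^{-1}\log^3n\rceil,\qquad\Lambda=bT.$$

We first build a tree $G_0$, whose edges have weight one unless stated otherwise.

1. Take hubs $z_0,\dots,z_b$. Join $z_{j-1}$ to $z_j$ by a path of $T$ edges, called segment $j$.
2. Attach $M$ leaves to each of $z_1,\dots,z_{b-1}$.
3. Let $z_0$, $z_b$ and $K-2$ further hubs be the centers of $K$ large stars. Their sizes differ by at most one and bring the total number of nodes to $N$.
4. Join each of the $K-2$ further hubs to $z_0$ by an edge of weight $1/\Lambda$.

For $1\le j\le b$, obtain $G_j$ from $G_0$ by replacing segment $j$ with one edge of weight $1/T$. Reattach the $T-1$ inner nodes of the segment as leaves, half at $z_{j-1}$ and half at $z_j$. Use the same $h_1$ for all $G_j$, chosen large enough for (2).

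**Proposition 4.** *Fix $K\ge2$ and let $\rho\le1/2$. Every $G_j$, $1\le j\le b$, has communities of size $(1+o(1))N/K$ and low-pass ratio $\eta=\mathcal O(K/\sqrt{\log n})$. Every partition $\mathcal C\ne\mathcal C^\star$ of it into $K$ nonempty parts satisfies*

$$\mathsf{Cut}(\mathcal C)\ge(1-o(1))\kappa\,\mathsf{Cut}(\mathcal C^\star),\qquad\mathsf{RatioCut}(\mathcal C)\ge\Big(\frac2K-o(1)\Big)\kappa\,\delta^\star. \tag{9}$$

*Consider any method, possibly randomized, that is given the exact covariance $\boldsymbol C_{\sf o,o}$ and all model parameters. For some $j$ and some labeling of the nodes of $G_j$, with probability $1-o(1)$ its output is not inherited from $\mathcal C^\star$. All extensions of the output then obey (9). If the method also receives $\boldsymbol A_{\sf h,o}$, the same holds with probability at least $(1-\rho)^2-o(1)$.*

The last statement covers T2, since a partition of $V$ extends its own restriction. Proposition 4 also applies to any signal model that contains (2), including that of [1]. A wrong partition in these examples may differ from $\mathcal C^\star$ on only $o(N)$ nodes, so there is no conflict with the additive $K$-means bound of [1]. The examples show that this bound cannot be upgraded to exact recovery or to a constant-factor guarantee for RatioCut, even as $\eta\to0$.

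Together, Propositions 3 and 4 give a sharp threshold for T1. Suppose that every partition other than $\mathcal C^\star$ has cut weight above $\mu\,\mathsf{Cut}(\mathcal C^\star)$. If $\mu\ge(1+\epsilon)\kappa$, then (7) solves T1 exactly with probability $1-o(1)$. If $\mu\le(1-\epsilon)\kappa$, then every blind method fails on some such graph with probability $1-o(1)$.

## 5. CONCLUSION

For smooth signals, randomly observed nodes and communities of linear size, hidden nodes cost a worst-case factor $(1+o(1))\kappa$ in cut weight. For RatioCut, the optimal ratio lies between constant multiples of $(N/n)\log n$ and $(N/n)\log N$. These bounds match when $n\ge N^{\Omega(1)}$. We have not determined the leading constant for RatioCut, its order for smaller $n$, or the optimal ratio for other filters.

## APPENDIX

We abbreviate $O=V_{\sf obs}$ and $H=V_{\sf hid}$. For $U\subsetneq V$, let $\boldsymbol L_U$ be the principal submatrix of $\boldsymbol L$ on $U$. The empty determinant equals one.

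### A. Proof of Proposition 1

Since $G$ is connected, the Neumann series for $\boldsymbol L_U^{-1}$ converges. It expresses $[\boldsymbol L_U^{-1}]_{uv}$ as a sum over walks from $u$ to $v$ inside $U$. Each walk contributes the product of its edge weights, divided by one degree factor for every visit to a node.

Give an excursion $\gamma=(s,u_1,\dots,u_k,t)$ the weight

$$\omega(\gamma)=\frac{A_{su_1}A_{u_1u_2}\cdots A_{u_kt}}{d_{u_1}\cdots d_{u_k}}.$$

The definition of $\boldsymbol L_{\sf kr}$ then gives, for distinct $s,t\in O$,

$$A^{\sf kr}_{st}=\sum_{\gamma:\,s\to t,\ I(\gamma)\subset H}\omega(\gamma). \tag{10}$$

For $O=\{s,t\}$, the reduction is a single edge of weight $1/R_{st}$. The random walk from $s$ follows $\gamma$ with probability $\omega(\gamma)/d_s$. Hence $\mathbb P_{st}(\gamma)=R_{st}\,\omega(\gamma)$, which is invariant under reversal of $\gamma$.

Let $q_j$ be the left side of (5). By F3, and Foster's theorem for the reduced graph,

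$$\sum_{\{s,t\}\subset O}A^{\sf kr}_{st}R_{st}=(|O|-1)_+ .$$

Insert (10) and average over $O$. An excursion with $j$ distinct inner nodes is counted with probability $\rho^2(1-\rho)^j$. Therefore

$$\sum_{j=0}^{N-2}q_j\,\rho^2(1-\rho)^j=\mathbb E(|O|-1)_+\qquad\text{for all }\rho\in(0,1).$$

The right side depends only on $N$ and $\rho$, and the polynomials $\rho^2(1-\rho)^j$ are linearly independent. So $q_j$ is the same for all connected graphs on $N$ nodes. On a path, the inner nodes of an excursion are exactly those between its ends. There are $N-1-j$ pairs with $j$ nodes between them. ∎

### B. Proof of Proposition 2

The first inequality in (6) follows by applying F2 to each $\mathbf 1_{\mathcal S_k}$. For the second, we may assume $|O|\ge2$.

*Step 1: a random extension.* A spanning forest is *rooted at* $U$ if each of its trees contains exactly one node of $U$. Its weight is the product of its edge weights. By the matrix-tree theorem, the forests rooted at $U$ have total weight $\det\boldsymbol L_{V\setminus U}$.

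Draw a forest $F$ rooted at $O$ with probability proportional to its weight. Give every node the label of its root, and call the resulting partition $\mathcal C^F$. For distinct $s,t\in O$, let $Z_{st}$ be the total weight of the edges of $G$ between the trees of $s$ and $t$.

If an edge $e$ joins these two trees, then $F+e$ contains a unique simple path $\pi$ from $s$ to $t$. The inner nodes of $\pi$ are hidden. Removing the edges of $\pi$ leaves a forest rooted at $O\cup I(\pi)$. Conversely, such a path, one of its edges and such a forest determine the pair $(F,e)$. Writing $A(\pi)$ for the product of the weights along $\pi$, we obtain

$$\mathbb E_FZ_{st}=\sum_\pi\big(|I(\pi)|+1\big)\,A(\pi)\frac{\det\boldsymbol L_{H\setminus I(\pi)}}{\det\boldsymbol L_H}. \tag{11}$$

Let $v_1,\dots,v_k$ be the inner nodes of $\pi$ in order, and put $H_i=H\setminus\{v_1,\dots,v_{i-1}\}$. An excursion through $H$ whose chronological loop erasure is $\pi$ decomposes uniquely into the edges of $\pi$ and, for each $i$, a closed walk at $v_i$ inside $H_i$. By Cramer's rule, these excursions have total weight

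$$A(\pi)\prod_{i=1}^k[\boldsymbol L_{H_i}^{-1}]_{v_iv_i}=A(\pi)\frac{\det\boldsymbol L_{H\setminus I(\pi)}}{\det\boldsymbol L_H}.$$

Loop erasure does not add nodes, so (11) implies

$$\mathbb E_FZ_{st}\le\sum_{\gamma:\,s\to t,\ I(\gamma)\subset H}\big(|I(\gamma)|+1\big)\,\omega(\gamma). \tag{12}$$

*Step 2: long excursions.* Let $\tau=\lceil\theta^{-1}\log(n/\beta)\rceil$, and define

$$X=\sum_{\{s,t\}\subset O}\ \sum_{\gamma:\,s\to t,\ I(\gamma)\subset H}R_{st}\,\omega(\gamma)\,\big(|I(\gamma)|+1-\tau\big)_+ .$$

By Proposition 1,

$$\mathbb EX\le N\rho^2\sum_{j\ge0}(1-\rho)^j(j+1-\tau)_+=N(1-\rho)^\tau .$$

Markov's inequality gives $\mathbb P(X>1/\rho)\le n(1-\rho)^\tau\le\beta$.

*Step 3: all partitions at once.* Suppose $X\le1/\rho$, and let $\mathcal S$ be any partition of $O$. Suppose that $s\in\mathcal S_k$ and $t\notin\mathcal S_k$. Apply F2 to the reduced graph with terminal set $\{s,t\}$. This gives

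$$1/R_{st}\le\mathbf 1_{\mathcal S_k}^\top\boldsymbol L_{\sf kr}\mathbf 1_{\mathcal S_k}\le\mathsf{Cut}_{\sf kr}(\mathcal S).$$

Sum (12) over the pairs separated by $\mathcal S$, using $|I(\gamma)|+1\le\tau+(|I(\gamma)|+1-\tau)_+$. By (10), the first term contributes $\tau\,\mathsf{Cut}_{\sf kr}(\mathcal S)$. Since $1\le R_{st}\mathsf{Cut}_{\sf kr}(\mathcal S)$, the second contributes at most $X\,\mathsf{Cut}_{\sf kr}(\mathcal S)$. Thus

$$\mathbb E_F\,\mathsf{Cut}(\mathcal C^F)\le D\cdot\mathsf{Cut}_{\sf kr}(\mathcal S), \tag{13}$$

and some forest attains this bound. ∎

### C. Proof of Proposition 3

We need a lemma. It says that either many nodes can be relabeled cheaply, or no smooth function is concentrated on the sample. Its first case uses the random partition of [17]; see [18] for related decompositions in the resistance metric.

**Lemma 1.** *Let $\rho\le1/2$, $\xi\in(0,1)$ and $B>0$. At least one of the following holds.*

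*(a) There are disjoint cells, independent of $O$, that each have at most $1/\rho$ nodes and together cover at least $\xi N$ nodes. The edges leaving these cells have total weight at most $7B\xi^{-2}\rho^{-1}\log(1/\rho)$.*

*(b) With probability at least $1-1/(\xi^2n)$, every $\boldsymbol g\in[0,1]^V$ with $\boldsymbol g^\top\boldsymbol L\boldsymbol g\le B$ satisfies*

$$\sum_{u\in O}g(u)\le\frac\rho\xi\sum_{u\in V}g(u)+4\xi n.$$

*Proof.* Distances refer to the metric $R$. Put $r=\xi^2n/B$. Let $U$ be the set of nodes whose closed ball of radius $r$ contains at most $1/\rho$ nodes.

*Suppose $|U|\ge\xi N$.* Order $U$ uniformly at random, and draw $r'$ uniformly from $(0,r/2)$. Assign each node to the first member of $U$ within distance $r'$, if there is one. The resulting cells cover $U$ and have at most $1/\rho$ nodes each.

Fix an edge $\{u,v\}$. The members of $U$ within $r/2$ of $u$ are pairwise within $r$, so there are at most $1/\rho$ of them. The same holds for $v$. List these at most $2/\rho$ candidates by distance from $\{u,v\}$.

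If the edge leaves a cell, then the first candidate to capture an endpoint captures exactly one. For the $i$th candidate to do so, $r'$ must lie in an interval of length at most $R_{uv}$. The candidate must also precede the $i-1$ closer ones. The edge therefore leaves a cell with probability at most $(2R_{uv}/r)(1+\log(2/\rho))$. By Foster's theorem, the expected total weight of such edges is at most

$$\frac{2N}r\Big(1+\log\frac2\rho\Big)\le\frac{7B}{\xi^2\rho}\log\frac1\rho .$$

Some outcome gives (a).

*Suppose $|U|<\xi N$.* Choose a maximal set $Z\subset V\setminus U$ with pairwise distances above $2r$. The set $V'$ of nodes within $2r$ of $Z$ contains $V\setminus U$. Assign each node of $V'$ to a nearest $z\in Z$, and call the cells $Q_z$. Each $Q_z$ contains the ball of radius $r$ about $z$, so $x_z:=\rho|Q_z|>1$.

Let $j_z=|O\cap Q_z|$ and $\boldsymbol\mu_z=\mathbf 1_{Q_z}/|Q_z|$, and set

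$$\boldsymbol a=\sum_z\sum_{u\in Q_z}\big(\mathbf 1_O(u)-\rho\big)(\boldsymbol e_u-\boldsymbol\mu_z).$$

For $\boldsymbol g\in[0,1]^V$,

$$\sum_{u\in O}g(u)\le|O\setminus V'|+\boldsymbol a^\top\boldsymbol g+\sum_zj_z\,\boldsymbol\mu_z^\top\boldsymbol g .$$

Since $\boldsymbol a\perp\mathbf 1$, we have $\boldsymbol a^\top\boldsymbol g\le\sqrt{B\,\boldsymbol a^\top\boldsymbol L^+\boldsymbol a}$ whenever $\boldsymbol g^\top\boldsymbol L\boldsymbol g\le B$. Let $Y$ be the supremum of $\sum_Og-(\rho/\xi)\sum_Vg$ over the vectors in (b). Then

$$Y\le|O\setminus V'|+\sqrt{B\,\boldsymbol a^\top\boldsymbol L^+\boldsymbol a}+\sum_z(j_z-x_z/\xi)_+ .$$

We bound the means of the three terms.

- The first has mean at most $\xi n$.
- A centroid minimizes the sum of squared distances, so independence gives $\mathbb E\,\boldsymbol a^\top\boldsymbol L^+\boldsymbol a\le\rho\sum_z\sum_{u\in Q_z}R_{uz}\le2nr$. The second term thus has mean at most $\sqrt2\,\xi n$.
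- The inequality $(j-c)_+\le j^2/(4c)$ gives $\mathbb E(j_z-x_z/\xi)_+\le\xi(1+x_z)/4\le\xi x_z/2$. The third term thus has mean at most $\xi n/2$.

Hence $\mathbb EY\le3\xi n$. Changing the status of one node changes $Y$ by at most one, so the Efron–Stein inequality gives $\mathrm{Var}\,Y\le N\rho(1-\rho)\le n$. Chebyshev's inequality proves (b). ∎

*Estimation.* Put $w^\star=\mathsf{Cut}(\mathcal C^\star)$. With probability $1-o(1)$, we have $|O|\le2n$ and the partition $\mathcal S^\star$ inherited from $\mathcal C^\star$ is feasible in (7).

Given $O$, the projected signals have covariance $\boldsymbol\Sigma=\boldsymbol L_{\sf kr}^++\sigma^2\boldsymbol\Pi$. Since $\|\boldsymbol L_{\sf kr}\|\le\|\boldsymbol L\|$, we have $\boldsymbol\Sigma\preceq(1+\sigma^2\|\boldsymbol L\|)\boldsymbol L_{\sf kr}^+$.

For a Gaussian vector in dimension at most $2n$, and $\epsilon'\in(0,1)$, a sample of size $\mathcal O(n/\epsilon'^2)$ has empirical covariance between $(1-\epsilon')\boldsymbol\Sigma$ and $(1+\epsilon')\boldsymbol\Sigma$ with probability at least $1-2e^{-n}$ [19, Thm. 4.6.1]. Take $\epsilon'=\epsilon/(10(1+\sigma^2\|\boldsymbol L\|))$. Subtracting $\sigma^2\boldsymbol\Pi$ and inverting on $\mathbf 1^\perp$ gives

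$$(1+\epsilon/10)^{-1}\boldsymbol L_{\sf kr}\preceq\widehat{\boldsymbol L}\preceq(1-\epsilon/10)^{-1}\boldsymbol L_{\sf kr}.$$

By the optimality of $\widehat{\mathcal S}$ and F2,

$$\mathsf{Cut}_{\sf kr}(\widehat{\mathcal S})\le(1+\epsilon/4)\,\mathsf{Cut}_{\sf kr}(\mathcal S^\star)\le(1+\epsilon/4)\,w^\star. \tag{14}$$

Apply Proposition 2 with $\beta=1/\log n$, so that $D\le(1+\epsilon/8)\kappa$ for large $n$. This proves (i).

*Balance.* Apply Lemma 1 with $\xi=\alpha/16$ and $B=2w^\star/\zeta^2$, where $\zeta=\epsilon/(20K)$. Note that $K\le1/\alpha$.

In case (a), the cells are entirely hidden independently, each with probability at least $(1-\rho)^{1/\rho}\ge1/4$. The total size of the hidden cells has mean at least $\xi N/4$ and variance at most $N/\rho$. It is therefore at least $\xi N/8$ with probability $1-o(1)$. Distribute these cells greedily among $K$ groups. For large $n$, each group has at least $\xi N/(8K)-1/\rho\ge\alpha^2N/256$ nodes.

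Start from the partition in (i), and move group $k$ into part $k$ for every $k$. No observed label changes, and the cut grows by at most $7B\xi^{-2}\rho^{-1}\log(1/\rho)$. This gives the first bound in (8).

In case (b), let $\boldsymbol f_k$ be the minimizing extension of $\mathbf 1_{\widehat{\mathcal S}_k}$ in F2, and put $g_k=(f_k-1+\zeta)_+/\zeta$. Then $g_k$ takes values in $[0,1]$ and equals one on $\widehat{\mathcal S}_k$. By (14), $\boldsymbol g_k^\top\boldsymbol L\boldsymbol g_k\le B$. The lemma gives

$$\frac{\alpha n}2\le\frac\rho\xi\sum_Vg_k+\frac{\alpha n}4 .$$

So the set $U_k=\{u:f_k(u)>1-\zeta\}$ has at least $\alpha^2N/64$ nodes.

By Wilson's algorithm [16, Ch. 4], the root of the tree of $u$ in $F$ is distributed as the first observed node on a random walk from $u$. Hence $\mathbb P_F(u\in\mathcal C_k^F)=f_k(u)$. By Markov's inequality, with probability at least $1-2K\zeta$ every $\mathcal C_k^F$ contains at least half of $U_k$. Conditioning on this event in (13) yields a partition with parts of size at least $\alpha^2N/128$. Its cut is at most

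$$\frac{(1+\epsilon/8)(1+\epsilon/4)}{1-\epsilon/10}\,\kappa w^\star\le(1+\epsilon)\kappa w^\star .$$

In both cases, $\mathsf{RatioCut}(\mathcal C')\le512\,\mathsf{Cut}(\mathcal C')/(\alpha^2N)$, while $\delta^\star\ge2w^\star/N$. Also $\kappa+\rho^{-1}\log(1/\rho)\le\rho^{-1}\log N$, because $\theta\ge\rho$. The second bound in (8) follows. ∎

### D. Proof of Proposition 4

*Step 1: the communities.* The number of nodes outside the large stars is at most $N_0=b(T+M)\le2N/\log n$. Deleting the $K-1$ light edges of $G_j$ leaves $K$ components of size $(1+o(1))N/K$. This partition has cut weight $(1+o(1))/T$ and RatioCut $(2K+o(1))/(TN)$.

Any other partition into $K$ nonempty parts cuts an edge of weight one. Its cut weight is then at least $1$, and its RatioCut is at least $4/N$. Since $T\to\infty$, the first partition is the unique optimum, and (9) holds.

*Step 2: the low-pass ratio.* Consider the vectors that equal $c_k$ on the $k$th large star, are affine in resistance along the path from $z_0$ to $z_b$, and agree at each leaf with its hub. They form a $K$-dimensional space. On it, $\boldsymbol f^\top\boldsymbol L\boldsymbol f\le K\|\boldsymbol c\|^2/\Lambda$ and $\|\boldsymbol f\|^2\ge N\|\boldsymbol c\|^2/(2K)$. Thus $\lambda_K\le2K^2/(N\Lambda)$.

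Now let $\boldsymbol f$ vanish at the centers of the $K$ large stars. Their leaves contribute at most $\boldsymbol f^\top\boldsymbol L\boldsymbol f$ to $\|\boldsymbol f\|^2$. Every remaining node $u$ satisfies $f(u)^2\le R_{uz_0}\,\boldsymbol f^\top\boldsymbol L\boldsymbol f\le(\Lambda+1)\boldsymbol f^\top\boldsymbol L\boldsymbol f$. By the Courant–Fischer theorem, $\lambda_{K+1}\ge1/(1+N_0(\Lambda+1))$. Therefore $\eta^2=\mathcal O(K^2/\log n)$.

*Step 3: what the data reveal.* Choose $j$ uniformly, and label the nodes of $G_j$ by a uniformly random permutation. Let $\Gamma$ record which hubs and inner segment nodes are observed, and how many leaves are observed at each hub. In $G_j$, the deleted positions of segment $j$ are recorded as unobserved.

We claim that $\Gamma$ determines $\boldsymbol C_{\sf o,o}$, up to the random labels, by a rule that does not involve $j$. Put $\bar R_s=\sum_{u\in V}R_{su}$. The definition of $R$ and $\boldsymbol L^+\mathbf 1=\mathbf 0$ give

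$$[\boldsymbol L^+]_{st}=-\frac{R_{st}}2+\frac{\bar R_s+\bar R_t}{2N}-\frac1{2N^2}\sum_{u,v}R_{uv}. \tag{15}$$

Resistances on a tree add along paths. So $R_{st}$ is determined by the positions of $s$ and $t$, independently of $j$.

Let $s$ be a node that was not moved, at resistance $d$ from the nearer end of segment $j$. In $G_0$, the $T-1$ inner nodes contribute $(T-1)(d+T/2)$ to $\bar R_s$. In $G_j$ they contribute

$$\frac{T-1}2\big[(d+1)+(d+T+1)\big]=(T-1)(d+T/2+1).$$

Thus $\bar R_s$ exceeds its value in $G_0$ by exactly $T-1$. By symmetry, a moved leaf has the same $\bar R_s$ as an original leaf of its hub.

Finally, $\sum_{u,v}R_{uv}$ exceeds its value in $G_0$ by $2(N-T+1)(T-1)$, plus a term from pairs of moved nodes that depends only on $T$. The claim follows from (15) and (3).

If $z_{j-1}$ and $z_j$ are both hidden, no observed node is incident to the edge that replaced segment $j$. In that event $\boldsymbol A_{\sf h,o}$ is also generated from $\Gamma$ and random labels by a rule that does not involve $j$. Each observed node has the neighbors that its position has in $G_0$, and the other rows are zero. This event has probability $(1-\rho)^2$.

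*Step 4: the light edge cannot be found.* Let $P_j$ and $Q$ be the laws of $\Gamma$ in $G_j$ and $G_0$. Let $Q_j$ be $Q$ conditioned on all inner nodes of segment $j$ being hidden. Then

$$Q_j\le(1-\rho)^{-(T-1)}Q\le\frac n{\log^5n}\,Q. \tag{16}$$

The laws $P_j$ and $Q_j$ differ only in two binomial leaf counts. For $M'\ge M$, unimodality shows that the total variation distance between $\mathrm{Bin}(M',\rho)$ and $\mathrm{Bin}(M'+1,\rho)$ is

$$\rho\max_k\mathbb P\big(\mathrm{Bin}(M',\rho)=k\big)=\mathcal O\big(\sqrt{\rho/M}\big).$$

Adding $T-1$ leaves one at a time gives

$$d_{\rm TV}(P_j,Q_j)=\mathcal O\big(T\sqrt{\rho/M}\big)=\mathcal O\big(1/\sqrt{\log n}\big). \tag{17}$$

Except with probability at most $(b+K)e^{-\rho M}=o(1)$, every hub has an observed leaf. Different values of $j$ then induce different partitions of the observed positions.

By Step 3, any blind method therefore defines a randomized function $\hat\jmath$ of $\Gamma$ that equals $j$ whenever the method solves T1, apart from this exceptional event. By (16) and (17),

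$$\frac1b\sum_{j=1}^bP_j(\hat\jmath=j)\le\frac n{b\log^5n}\sum_{j=1}^bQ(\hat\jmath=j)+o(1)=o(1).$$

With side information, the same argument applies when both ends of the replaced segment are hidden. The average success probability is then at most $1-(1-\rho)^2+o(1)$. In either case, some $j$ and some labeling do no better than the average. ∎
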